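\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PX}{\mathbb{P}_{X}}
\newcommand{\Pind}{\mathbb{P}^{\mathrm{ind}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\begin{center}
{\Large\bf Functional ANOVA model on a manifold:\\[3pt] stable components without a joint density}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A functional ANOVA model is interpretable only if its components can be recovered from data. The standard guarantees, including those for ANOVA Bayesian Additive Regression Trees (ANOVA-BART), assume that the covariates have a joint density bounded away from zero. We show that no joint density is needed, and we determine how many dimensions the covariates must have. Suppose that $p$ covariates are smooth functions of $m$ latent factors and that the regression function has interactions of order at most $d$. If $m>d$, then for a generic factor map the $L^2$ norm of such a function on a $p$-dimensional cube is at most a constant times its $L^2$ norm on the $m$-dimensional data manifold. This holds for every $p$ and needs no smoothness of the function. The threshold $m>d$ is sharp. For real analytic factor maps we obtain a characterization: the local inequality holds almost everywhere if and only if the covariates satisfy no exact local relation of order $d$. As an application, the components of ANOVA-BART concentrate in nonlinear factor models at the same rate, minimax up to a logarithm for the highest order, as for independent covariates.
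\end{abstract}

\section{Introduction}

The functional ANOVA model writes a regression function as a sum of main effects and low-order interactions. It has long been used to avoid the curse of dimensionality (\cite{stone,huang}), and it now underlies much of interpretable machine learning. Park, Kong and Kim \cite{park} proposed ANOVA-BART, which fits each component by a sum of trees that integrate to zero against the marginal distributions of the covariates. They proved that the posterior concentrates around the regression function and also around each of its components.

The passage from the function to its components rests on one inequality. Let $\PX$ be the distribution of the covariates and $\Pind$ the product of its marginals. One needs
\begin{equation}\label{eq:stab}
\|f\|_{2,\Pind}\le C\|f\|_{2,\PX}\quad\text{for all $f$ with interactions of order at most $d$.}
\end{equation}
In \cite{stone,huang,park}, this comes from assuming that the joint density is bounded above and away from zero. Every combination of covariate values must then occur. The assumption excludes many measurements driven by a few factors, and it excludes any covariate computed from others. In such cases the components are averages of $f$ over points that are never observed. This extrapolation is a standard objection to the decomposition, and to partial dependence plots and permutation importance as well (\cite{hooker,hmz}).

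There have been two main responses. The first changes the target to a decomposition weighted by $\PX$ (\cite{hooker,chastaing,idrissi,ferrere}). Its theory for continuous covariates still assumes density bounds or other conditions that exclude exact functional dependence. The second proves inequalities like \eqref{eq:stab} for special designs. Dong and Ma \cite{dong} do so for additive and two-block models with discrete or nondegenerate Gaussian covariates. Designs of low dimension appear mainly as examples of failure, known as concurvity (\cite{buja,kuskova}).

This paper shows that such failure is exceptional once the dimension of the design exceeds the interaction order. Let $X=\Phi(Z)$, where $Z$ has $m$ coordinates and $\Phi$ is smooth. We prove the following.
\begin{enumerate}[label=(\arabic*)]
\item If $m>d$ and $\Phi$ is generic, a small patch of the manifold controls every function of order $d$ on a full $p$-dimensional cube, with no loss of derivatives. For $m\le d$ this fails (Theorems \ref{thm:local} and \ref{thm:threshold}).
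\item If $\Phi$ is real analytic, exact concurvity is the only obstruction. In this sense identifiability implies stability (Theorem \ref{thm:analytic}).
\item Almost every nonlinear factor model with $m>d$ satisfies a global inequality, uniformly in the size of any added noise (Theorems \ref{thm:global} and \ref{thm:gauss}).
\item The components of ANOVA-BART concentrate under such designs (Theorems \ref{thm:bart} and \ref{thm:minimax}). The method uses neither $\Phi$ nor $Z$.
\end{enumerate}
For example, three latent factors generically suffice to recover all main effects and pairwise interactions of any fixed number of covariates.

The main difficulty arises for $d\ge2$. In an additive model, two different components are correlated through a compact operator, so uniqueness leads to stability. Interactions that share a covariate are not related in this way. Moreover, when $m<2d$, even the covariates of two interactions may have no joint density.

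Section \ref{sec:prelim} reviews the model and ANOVA-BART. Section \ref{sec:manifold} states the stability results, and Section \ref{sec:rate} gives their statistical consequences and a comparison with earlier work. All proofs are in the Supplementary Material.

\section{Preliminaries}\label{sec:prelim}

We observe $n$ independent copies of $(X,Y)$. Given $X=x\in\R^p$, the response has density $\exp\{f_0(x)y-\mathsf a(f_0(x))\}$ with respect to a fixed measure. Gaussian regression with unit variance and logistic regression are examples.

\subsection{Notation}

The integers $1\le d<p$ and $m\ge1$ are fixed, and $[p]=\{1,\dots,p\}$. For $S\subseteq[p]$ we write $x_S=(x_j,j\in S)$. The maximum norm of a vector is $|x|$, and $B(y,r)$ is the open cube $\{x:|x-y|<r\}$. We write $\|\cdot\|_{2,\mu}$ for the $L^2(\mu)$ norm and $\|\cdot\|_{2,U}$ for the Lebesgue $L^2$ norm on a set $U$. The empirical distribution of the covariates is $\mu_n$, and $\|\cdot\|_{2,n}=\|\cdot\|_{2,\mu_n}$. The marginals of $\PX$ are $\PP_j$ and $\PP_S$. Smooth means $C^\infty$.

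\subsection{Functional ANOVA model}

A function has \emph{order $d$} if it equals $\sum_{|S|\le d}g_S(x_S)$. Let $\F^d$ be the space of such functions on $\R^p$ with locally bounded Borel terms. We call a function of order $d$ smooth or analytic if its terms are. For a probability measure $\mu$, let $E_j^\mu$ integrate out $x_j$ against the $j$th marginal of $\mu$. The components of $f$ are
\[
H_S^\mu f=\prod_{j\in S}(I-E^\mu_j)\prod_{j\notin S}E^\mu_j\,f .
\]
They sum to $f$ at every point, and they vanish for $|S|>d$ if $f$ has order $d$. They satisfy the $\mu$-identifiability condition: $E_j^\mu H_S^\mu f=0$ for $j\in S$. The operators $H_S^\mu$ are orthogonal projections under the product of the marginals of $\mu$.

\subsection{ANOVA-BART}

ANOVA-BART \cite{park} models $f$ as a sum of $T$ identifiable binary-product trees
\begin{equation}\label{eq:tree}
\beta\prod_{j\in S}\Big(\mathbb I(x_j\le s_j)-\frac{u_j}{1-u_j}\mathbb I(x_j>s_j)\Big),\qquad u_j=\mu_n\{x_j\le s_j\}.
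\end{equation}
The prior has $\pi\{T=t\}\propto e^{-C_*t\log n}$ for $0\le t\le T_{\max}$, and the trees are independent. In each tree, $|S|=l$ with probability $\omega_l$, and $S$ is uniform given its size. Each $s_j$ is uniform on the midpoints between consecutive distinct observed values of the $j$th covariate, and $\beta\sim N(0,\sigma_\beta^2)$. The component $f_S$ is the sum of the trees with index set $S$, so that $f_S=H_S^{\mu_n}f$. As in \cite{park}, $\pi_\xi$ denotes the prior conditioned on $\|f\|_\infty\le\xi$.

\section{Functional ANOVA model on a manifold}\label{sec:manifold}

Let $M\subseteq\R^m$ be open, let $\Phi=(\varphi_1,\dots,\varphi_p):M\to\R^p$ be smooth, and put $\varphi_S=(\varphi_j,j\in S)$. We say that $\Phi$ is \emph{stable at $z_0$} if for every neighborhood $U$ of $z_0$ there are $r,C>0$ such that
\begin{equation}\label{eq:local}
\|f\|_{2,B(\Phi(z_0),r)}\le C\,\|f\circ\Phi\|_{2,U}\qquad\text{for all }f\in\F^d.
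\end{equation}
The left side is a $p$-dimensional integral and the right side is an $m$-dimensional one.

\subsection{Regular points}

A point $z_0\in M$ is \emph{regular} if the following conditions hold.
\begin{enumerate}[label=(R.\arabic*)]
\item For $|S|=d$, the derivative of $\varphi_S$ at $z_0$ has rank $d$.
\item There are linear differential operators $L_1,\dots,L_p$, with smooth coefficients near $z_0$, such that $L_j(f\circ\Phi)=(\partial_jf)\circ\Phi$ for every smooth $f$ of order $d$.
\item Let $|A|,|S|\le d$. Consider the Lie algebra generated by the smooth vector fields near $z_0$ that annihilate $\varphi_A$ and those that annihilate $\varphi_S$. As $V$ ranges over this algebra, the vectors $(V\varphi_j(z_0),j\in A\setminus S)$ fill $\R^{A\setminus S}$.
\end{enumerate}
The set $M_{\rm reg}$ of regular points is open. The essential condition is (R.2), which says that derivatives across the manifold can be computed from derivatives along it.

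For illustration, let $d=1$ and $\Phi(u,v)=(u,v,\varphi(u,v))$ with $\varphi_u\varphi_v\ne0$. Conditions (R.1) and (R.3) hold. Put $F=f_1(u)+f_2(v)+f_3(\varphi)$, $\theta=\varphi_{uv}/(\varphi_u\varphi_v)$ and $V=\varphi_v\partial_u-\varphi_u\partial_v$. A classical computation from web geometry gives
\[
V\big(F_{uv}/(\varphi_u\varphi_v)\big)=(V\theta)\,f_3'(\varphi).
\]
Hence (R.2) holds where $V\theta\neq0$. For $\varphi=u^2+uv$, this is the case on the whole positive quadrant. For $\varphi=u+v$, the age--period--cohort design, $V\theta$ vanishes identically.

\subsection{Local stability}

\begin{theorem}[Local stability]\label{thm:local}
A smooth map $\Phi$ is stable at every regular point.
\end{theorem}

We say that $\Phi$ has \emph{concurvity} if there are a nonempty open set $U\subseteq M$, an open box containing $\Phi(U)$, and a nonzero analytic function $f$ of order $d$ on this box such that $f\circ\Phi=0$ on $U$. Data from the patch $\Phi(U)$ then cannot distinguish $f_0$ from $f_0+f$.

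\begin{theorem}[Identifiability implies stability]\label{thm:analytic}
Let $M$ be connected and $\Phi$ real analytic. The following are equivalent: (i) $\Phi$ has no concurvity; (ii) almost every point is regular; (iii) $\Phi$ is stable at almost every point.
\end{theorem}

The next theorem shows that the dimensions alone decide which case is typical.

\begin{theorem}[Dimension threshold]\label{thm:threshold}
\begin{enumerate}[label=(\alph*)]
\item Let $m>d$. There are an integer $k$ and a nonzero polynomial $\Delta$, depending only on $(p,m,d)$, with the following property. For any smooth $\Phi$, a point $z$ is regular whenever $\Delta$, evaluated at the partial derivatives of $\Phi$ at $z$ of orders $1,\dots,k$, is nonzero.
\item Let $m\le d$. Every smooth $\Phi$ fails to be stable on an open dense subset of $M$, and has no regular point.
\end{enumerate}
\end{theorem}

\subsection{Global stability for factor models}

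Consider the nonlinear factor model
\begin{equation}\label{eq:factor}
\widetilde X=\Phi(Z)+W.
\end{equation}
Here $Z$ has a density on $M$ that is bounded away from zero on compact sets. The noise $W$ is independent of $Z$ and otherwise arbitrary, and $W=0$ is allowed. To learn a function of $x_S$ everywhere, one must observe all values of $x_S$. We use this requirement in the form
\begin{equation}\label{eq:overlap}
\varphi_S(M_{\rm reg})=\R^S\qquad\text{for every $S$ with }|S|=d.
\end{equation}

\begin{theorem}[Global stability]\label{thm:global}
Assume \eqref{eq:overlap}. For every $R>0$ there is a constant $C_R$, not depending on the distribution of $W$, such that
\[
\PP\{|W|\le R\}\int_{[-R,R]^p}f(x)^2\,dx\le C_R\,\E f(\widetilde X)^2\qquad\text{for all }f\in\F^d .
\]
\end{theorem}

\begin{theorem}[Almost every factor model]\label{thm:gauss}
Let $m>d$, $M=\R^m$ and $\Phi=\Phi_0+G$, where $\Phi_0$ is any smooth map. Let $G$ be a Gaussian field with smooth paths whose derivatives of orders $0,\dots,k$ at any $d+1$ distinct points have a nonsingular joint covariance. With probability one, almost every point is regular, and \eqref{eq:overlap} follows from either of the following conditions.
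\begin{enumerate}[label=(\alph*)]
\item For $|S|=d$, the map $\varphi_S$ takes each value in $\R^S$ at some point where its derivative has rank $d$.
\item $\Phi(z)=\Lambda z+o(|z|)$ as $|z|\to\infty$, where any $d$ rows of $\Lambda$ are linearly independent.
\end{enumerate}
\end{theorem}

The map $\Phi$ is drawn once and then held fixed. One admissible $G$ has independent stationary coordinates with squared exponential covariance, of any positive amplitude. Its derivatives are nondegenerate because its spectral density is positive. Another is $G(z)=e^{-z^\top z}q(z)$, where $q$ is a polynomial map of degree $(d+1)(k+1)$ with independent Gaussian coefficients. Its derivatives are nondegenerate by Hermite interpolation. With $\Phi_0(z)=\Lambda z$, both satisfy (b) almost surely. Thus a linear factor model with $d<m<p$ has concurvity, while almost all of these perturbations of it are stable on every cube.

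\section{Posterior concentration rate}\label{sec:rate}

\subsection{Rate of each component}

To work on $[0,1]^p$, as in \cite{park}, we clip each covariate. The conditions are as follows.
\begin{enumerate}[label=(K.\arabic*)]
\item $X_j=\min\{1,\max\{0,\widetilde X_j\}\}$, where $\widetilde X$ follows \eqref{eq:factor} and \eqref{eq:overlap} holds. For $1\le|S|\le d$, the vector $\widetilde X_S$ has a bounded density.
\item $f_0=\sum_{1\le|S|\le d_0}f_{0,S}$ for some $1\le d_0\le d$. The components are $\PX$-identifiable and H\"older continuous with exponent $\alpha\in(0,1]$.
\item $\|f_0\|_\infty<\xi$, and $\mathsf a''$ is bounded above and away from zero on $[-\xi,\xi]$.
\item $T_{\max}=n$, the constants $C_*,\sigma_\beta^2,\omega_1,\dots,\omega_d$ are positive, and $\omega_l=0$ for $l>d$.
\end{enumerate}
For an example of (K.1), let $m>d$, $W=0$ and $Z\sim N(0,I_m)$. Take $\Phi(z)=\Lambda z+e^{-z^\top z}q(z)$ as above, for almost any sufficiently small $q$. The densities are bounded because $\varphi_S$ is uniformly bi-Lipschitz in $|S|$ suitable latent coordinates when the others are fixed.

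Under (K.1), Theorem \ref{thm:global} yields \eqref{eq:stab} in the two-sided form
\begin{equation}\label{eq:equiv}
C^{-1}\|f\|_{2,\Pind}\le\|f\|_{2,\PX}\le C\|f\|_{2,\Pind}\qquad\text{for all }f\in\F^d .
\end{equation}
This is verified in Section \ref{app:equiv}.

\begin{theorem}[Posterior concentration rate of each component]\label{thm:bart}
Assume (K.1)--(K.4), and let $\epsilon_n=(\log n/n)^{\alpha/(2\alpha+d_0)}$. For every $S$ and every $B_n\to\infty$,
\[
\pi_\xi\big\{\|f_S-f_{0,S}\|_{2,n}+\|f_S-f_{0,S}\|_{2,\Pind}>B_n\epsilon_n\ \big|\ \text{data}\big\}\to0
\]
in probability, where $f_{0,S}=0$ for sets not appearing in (K.2).
\end{theorem}

The prior uses neither $\alpha$ nor $d_0$. The bound under $\Pind$ shows that the posterior also learns $f_0$ away from the manifold.

\begin{theorem}[Minimax rate and sharpness]\label{thm:minimax}
Consider Gaussian regression.
\begin{enumerate}[label=(\alph*)]
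\item Assume (K.1), and let $\alpha>0$ be arbitrary. Let $f_0$ range over sums of $\PX$-identifiable components of orders $1,\dots,d_0$, where $d_0\le d$, each with $\alpha$-H\"older norm at most one. For $|S|=d_0$,
\[
\inf_{\hat f_S}\sup_{f_0}\E\|\hat f_S-f_{0,S}\|_{2,\Pind}^2\asymp n^{-2\alpha/(2\alpha+d_0)} .
\]
\item Let $m\le d$, $M=\R^m$, $W=0$ and $\Phi(z)=\Lambda z+G(z)$. Suppose that any $m$ rows of $\Lambda$ are linearly independent, that $G$ is smooth with $\|\nabla G\|_\infty$ sufficiently small, and that $\Phi(\R^m)$ meets $(0,1)^p$. Then there are two smooth functions of order $d$, with zero intercept, that give the same distribution of the clipped data but have different components.
\end{enumerate}
\end{theorem}

When $m=d$, all $d$-dimensional marginals in (b) have full support. So the failure is not caused by unobserved values of any $x_S$.

Inequality \eqref{eq:equiv} applies to every estimator of order $d$. It also covers other explanations. For any $A\subseteq[p]$, the $d$-dimensional marginals of $\PP_A\otimes\PP_{A^c}$ are bounded by a multiple of those of $\Pind$, and hence $\|f\|_{2,\PP_A\otimes\PP_{A^c}}\lesssim\|f\|_{2,\PX}$ on $\F^d$. Partial dependence functions and interventional Shapley values of such an estimator therefore converge at least at its prediction rate.

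\subsection{Comparison with earlier results}

Theorem 5.2 of \cite{park} gives the same power of $n$ as Theorem \ref{thm:bart}, with no cap on the order of the trees, but it needs a joint density bounded above and below. Under that assumption \eqref{eq:equiv} holds for all functions. Here, when $W=0$ and $m<p$, it is false for general functions and is a property of $\F^d$.

The closest mathematical results concern linear superpositions (\cite{vh}). For $d=1$ and $m=2$, Fridman \cite{fridman70} proved that the sums $\sum_jf_j\circ\varphi_j$ form a closed subspace of $L^2$ on a suitable region. His result needs only $C^1$ maps, and it contains the substance of Theorem \ref{thm:local} in that case. For $d=2$ and $m=3$ he proved that such sums are nowhere dense (\cite{fridman72}), which is a different property from \eqref{eq:local}. Christ \cite{christ} proved a sublevel set inequality for three terms with analytic coefficients, again with $d=1$ and $m=2$. His main hypothesis is the absence of exact relations, and he reformulates it through finite Taylor expansions. Theorem \ref{thm:analytic} is in the same spirit. It covers all $p$, $m$ and $d$, but it concerns $L^2$ norms and not sublevel sets. To our knowledge, \eqref{eq:local} for generic designs with $d\ge2$ and its statistical consequences are new.

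Several tools in the proofs are borrowed. Counting Taylor coefficients of superpositions goes back to Hilbert, and Gromov \cite[Section 2.3.8]{gromov} used such counts to invert generic differential operators. Lemma \ref{lem:smooth} adapts the iteration method of Christ, Nagel, Stein and Wainger \cite{cnsw}. The absorption argument in Section \ref{app:absorb} is of the kind used by Simon \cite{simon}. Integrating derivatives taken on the support of the data, as in Lemma \ref{lem:weights}, is also the idea behind accumulated local effects (\cite{apley}).

\section{Conclusion}

Recovering interactions of order $d$ does not require the covariates to fill $p$ dimensions. Generically $d+1$ dimensions suffice, and $d$ do not. In the first case ANOVA-BART, with trees of order at most $d$, keeps its rate for every component.

The results have two limitations. First, the constants depend on $\Phi$ and $p$, and they must deteriorate as $\Phi$ approaches a map with concurvity. We have not quantified them, so the theorems do not say how large $n$ must be. Second, extrapolation relies on the interaction order being correctly bounded. Explicit constants for growing $p$, and bounds on the effect of omitted higher-order interactions, remain open.

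\newpage
\appendix
\begin{center}{\large\bf Supplementary Material}\end{center}

\section{Proof of Theorem \ref{thm:local}}

\subsection{Additional notations}\label{app:notation}

Fix a regular point $z_0$. Let $\Omega\subseteq U$ be a small relatively compact neighborhood of $z_0$, and let $r_0\in(0,1/2]$ be small relative to $\Omega$. Both will be decreased finitely many times. Constants may depend on $\Phi$, $z_0$ and $\Omega$, but not on $f$.

Let $|A|\le d$. By (R.1), there is a choice $t_A(z)$ of $m-|A|$ latent coordinates such that $z\mapsto(\varphi_A(z),t_A(z))$ is a chart near $\overline\Omega$. Let $\sigma_A$ be its inverse and $J_A$ the absolute Jacobian determinant of $\sigma_A$. For $v$ supported in $\Omega$, define
\[
\mathsf M_Av(x_A)=\int v(\sigma_A(x_A,t))J_A(x_A,t)\,dt .
\]
This is the density of the image of $v(z)\,dz$ under $\varphi_A$. The maps $\mathsf M_A$ and $g\mapsto (g\circ\varphi_A)|_\Omega$ are bounded on $L^q$ for $1\le q\le\infty$. We write $\tau_{j,h}$ for translation by $h$ in $x_j$. Finally, $\eta$ is a fixed smooth probability density with compact support in $(0,1)$, and $\eta_I$ is its rescaling to an interval $I$.

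\subsection{Overall strategy}

\noindent{\bf (STEP 1).} Using (R.2), we write a smooth average of $f$ over a cube as a weighted average over the manifold. This controls the low frequencies of $f$.

\noindent{\bf (STEP 2).} Using (R.3), we show that a term not involving $x_j$ contributes little to the high frequencies in $x_j$.

\noindent{\bf (STEP 3).} A function of order $d$ has high frequencies in at most $d$ coordinates at a time. Using $d+1$ separated scales, we obtain \eqref{eq:local} up to a small multiple of the norm of $f$ on a larger cube.

\noindent{\bf (STEP 4).} We bound that norm by norms on small cubes centered on the manifold, and absorb it.

\subsection{Weights on the manifold}

\begin{lemma}\label{lem:weights}
There are constants $\kappa,C,\ell$ with the following property. Let $z\in B(z_0,r_0)$, $0<\rho\le r_0$ and $w\in C_c^\infty(B(\Phi(z),2\rho))$. Then there is $K\in C_c^\infty(B(z,\kappa\rho))$ such that $\|K\|_{C^1}\le C\rho^{-\ell}\|w\|_{C^\ell}$ and
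\begin{equation}\label{eq:weights}
\int_{\R^p} fw=\int_\Omega(f\circ\Phi)K\qquad\text{for all }f\in\F^d .
\end{equation}
\end{lemma}

\begin{proof}
Put $y=\Phi(z)$. Call a linear operation on test functions \emph{tame} if it has the following two properties, with constants independent of $z$ and of small $\rho$. First, for each $a$ there is $a'$ such that an input supported within $a\rho$ of the base point ($y$ or $z$) gives an output supported within $a'\rho$ of the base point. Second, for each $r$ there are $C,\ell$ such that the $C^r$ norm of this output is at most $C\rho^{-\ell}$ times the $C^\ell$ norm of the input. Sums and compositions of tame operations are tame.

Let $\F_A$ be the space of sums $\sum_{S\supseteq A,\,|S|\le d}g_S(x_S)$ with smooth terms. By downward induction on $|A|$, we construct a tame operation $w\mapsto K$ such that \eqref{eq:weights} holds on $\F_A$. If $|A|=d+1$, then $\F_A=\{0\}$ and we take $K=0$. Now let $|A|\le d$.

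We first match the $A$-marginal $w_A=\int w\,dx_{A^c}$. Let $\zeta(t)$ be a product of densities $\eta_I$, over intervals of length $\rho$ starting at the coordinates of $t_A(z)$. Define
\[
K_0(\sigma_A(x_A,t))=w_A(x_A)\zeta(t)/J_A(x_A,t).
\]
Then $w\mapsto K_0$ is tame and $\mathsf M_AK_0=w_A$. Let $\nu$ be the image of the signed measure $K_0(z')\,dz'$ under $\Phi$.

Next we replace $\nu$ by a smooth function. Let $E_i$ be the operator on signed measures that integrates out $x_i$ and multiplies by $\eta_{(y_i,y_i+\rho)}(x_i)$. These operators commute. Set
\[
w_0=\sum_{|S|\le d}\ \prod_{i\in S}(I-E_i)\prod_{i\notin S}E_i\,\nu .
\]
The measure $\prod_{i\notin S}E_i\nu$ has density $(\mathsf M_SK_0)(x_S)\prod_{i\notin S}\eta_{(y_i,y_i+\rho)}(x_i)$. Hence $w_0$ is smooth and $K_0\mapsto w_0$ is tame. The same sum over all $S\subseteq[p]$ equals $\nu$. A measure in the range of $I-E_i$ annihilates functions not depending on $x_i$, so the terms with $|S|>d$ annihilate $\F^d$. Therefore
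\begin{equation}\label{eq:w0}
\int fw_0=\int(f\circ\Phi)K_0\qquad\text{for all }f\in\F^d .
\end{equation}

In particular, $v=w-w_0$ has zero $A$-marginal, so $\prod_{i\notin A}E_iv=0$. Telescoping gives
\[
v=\sum_{i\notin A}(I-E_i)\prod_{l\notin A,\,l<i}E_l\,v=\sum_{i\notin A}\partial_iw_i ,
\]
where $w_i$ is the integral of the $i$th summand from $-\infty$ to $x_i$. That summand has total integral zero in $x_i$. So $w_i$ has compact support, and $v\mapsto w_i$ is tame.

Let $K_i$ be the weight that the induction hypothesis for $A\cup\{i\}$ assigns to $w_i$. If $f\in\F_A$, then $\partial_if\in\F_{A\cup\{i\}}$. By (R.2),
\[
\int fv=-\sum_{i\notin A}\int(\partial_if)w_i=-\sum_{i\notin A}\int L_i(f\circ\Phi)K_i=-\sum_{i\notin A}\int(f\circ\Phi)L_i^*K_i ,
\]
where $L_i^*$ is the formal adjoint. Together with \eqref{eq:w0}, this shows that $K=K_0-\sum_{i\notin A}L_i^*K_i$ completes the induction.

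For $A=\emptyset$, the result says that $w(x)\,dx$ and the image of $K(z')\,dz'$ have the same $S$-marginals whenever $|S|\le d$. Hence \eqref{eq:weights} holds on all of $\F^d$.
\end{proof}

\subsection{Smoothing between different components}

\begin{lemma}\label{lem:smooth}
If $\Omega$ is small enough, there are $C,\gamma>0$ with the following property. For $|A|,|S|\le d$, $j\in A\setminus S$, $K\in C_c^\infty(\Omega)$, $g\in L^2(\R^S)$ and $|h|\le1$,
\[
\big\|(\tau_{j,h}-I)\,\mathsf M_A(K\cdot g\circ\varphi_S)\big\|_{2,\R^A}\le C|h|^\gamma\|K\|_{C^1}\|g\|_{2,\R^S}.
\]
\end{lemma}

\begin{proof}
Assume $\|K\|_{C^1}=1$. Let $\mathsf Tg=\mathsf M_A(K\cdot g\circ\varphi_S)$, with adjoint $\mathsf T^*u=\mathsf M_S(K\cdot u\circ\varphi_A)$. Both operators are bounded on $L^1$ and on $L^\infty$. For $x\in\R^A$ and $s=(s_1,\dots,s_{2N})$, move alternately within level sets of $\varphi_A$ and $\varphi_S$:
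\[
z^1=\sigma_A(x,s_1),\quad z^2=\sigma_S(\varphi_S(z^1),s_2),\quad z^3=\sigma_A(\varphi_A(z^2),s_3),\quad\dots
\]
Put $\Gamma(x,s)=\varphi_A(z^{2N})$. This map is smooth near the point $(x^0,s^0)$ at which all $z^l$ equal $z_0$. Every move preserves $\varphi_{A\cap S}$, so $\Gamma_{A\cap S}(x,s)=x_{A\cap S}$. We have
\[
(\mathsf{TT}^*)^Nu(x)=\int u(\Gamma(x,s))K_N(x,s)\,ds,
\]
where $K_N$ is the product of the values $K(z^l)$ and the Jacobians. For fixed $N$ we have $\|K_N\|_{C^1}\le C$, and the support of $K_N$ shrinks to $(x^0,s^0)$ as $\Omega$ shrinks.

\emph{A minor of finite type.} Let $b=|A\setminus S|$. We claim that for some $N$, some $b\times b$ minor $D(x,s)$ of $\partial_s\Gamma_{A\setminus S}$ is such that $D(x^0,\cdot)$ does not vanish to infinite order at $s^0$.

By (R.3), there are brackets $Y_l=[V_{l,1},[V_{l,2},\dots,V_{l,r_l}]]$, $l\le b$, with $\det(Y_l\varphi_i(z_0))_{l\le b,\,i\in A\setminus S}\ne0$. Here each $V_{l,r}$ annihilates $\varphi_A$ or $\varphi_S$. Let $e^{aV}$ denote the flow of $V$, and put
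\[
\Theta_l=e^{a_{l,1}V_{l,1}}\circ\dots\circ e^{a_{l,r_l-1}V_{l,r_l-1}} .
\]
Let $\Psi(a,c)$ be the image of $z_0$ under the composition of the $b$ maps $\Theta_l\circ e^{c_lV_{l,r_l}}\circ\Theta_l^{-1}$. At $c=0$ we have $\Psi=z_0$ and $\partial_{c_l}\Psi=((\Theta_l)_*V_{l,r_l})(z_0)$. This vector depends only on $a_{l,1},\dots,a_{l,r_l-1}$, and differentiating once in each of them at zero gives $\pm Y_l(z_0)$. By multilinearity, $\det\partial_c(\varphi_{A\setminus S}\circ\Psi)$ does not vanish to infinite order at the origin.

The point $\Psi(a,c)$ is reached by moves within level sets of $\varphi_A$ or $\varphi_S$. Insert trivial moves so that the two kinds alternate. Then $\varphi_A\circ\Psi=\Gamma(x^0,s(a,c))$ for some $N$ and a smooth map $s(\cdot)$ with $s(0)=s^0$. The claim follows from the chain rule and the Cauchy--Binet formula.

\emph{The estimate.} By the claim, a directional derivative of $D$ in $s$, of some order $l\ge0$, is bounded away from zero near $(x^0,s^0)$. We use the standard sublevel bound (\cite{ccw}): if $l\ge1$ and $|\phi^{(l)}|\ge1$ on an interval, then $\{|\phi|\le\delta\}$ has measure at most $C_l\delta^{1/l}$. For small $\Omega$, it shows that
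\[
\big|\{s:K_N(x,s)\ne0,\ |D(x,s)|\le2\delta\}\big|\le C\delta^{1/(l+1)}\qquad\text{for all $x$ and $0<\delta\le1$.}
\]
This is also true, trivially, when $l=0$.

Let $\vartheta$ be a smooth cutoff equal to one on $[-1,1]$ and supported in $[-2,2]$. Split $K_N$ into $K'=K_N\vartheta(D/\delta)$ and $K''=K_N-K'$. Then $\int|K'|\,ds\le C\delta^{1/(l+1)}$. Since $\Gamma_{A\cap S}$ does not depend on $s$, Cramer's rule gives a smooth vector field $Y$ in $s$ such that $Y(u\circ\Gamma)=D\cdot(\partial_ju)\circ\Gamma$ for all smooth $u$. Integration by parts yields
\[
\Big|\int(\partial_ju)(\Gamma)K''\,ds\Big|\le C\delta^{-2}\|u\|_\infty .
\]
Apply this to the translates of $u$ and integrate over the translation. We obtain
\[
\|(\mathsf{TT}^*)^N(\tau_{j,-h}-I)u\|_\infty\le C\big(\delta^{1/(l+1)}+|h|\delta^{-2}\big)\|u\|_\infty .
\]
This bounds the total variation of the kernel, so it holds for all bounded $u$. Take $\delta=|h|^{1/3}$ and interpolate with the $L^1$ bound. The $L^2$ operator norm of $(\mathsf{TT}^*)^N(\tau_{j,-h}-I)$ is then at most $C|h|^{\gamma'}$ for some $\gamma'>0$.

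Finally, let $\|u\|_2=1$ and $v=(\tau_{j,-h}-I)u$. H\"older's inequality for the spectral measure of $\mathsf{TT}^*$ gives
\[
\|\mathsf T^*v\|_2^2\le\langle(\mathsf{TT}^*)^Nv,v\rangle^{1/N}\|v\|_2^{2-2/N}\le C|h|^{\gamma'/N}.
\]
Taking adjoints proves the lemma.
\end{proof}

\subsection{An estimate with a small error}

Fix $f\in\F^d$. Write $F=f\circ\Phi$ and $\mathcal N(z,\rho)=\|f\|_{2,B(\Phi(z),\rho)}$.

\begin{lemma}\label{lem:scale}
There is a constant $\kappa_1$ with the following property. For every $\epsilon>0$ there are $C,N\ge1$ such that, for all $z\in B(z_0,r_0)$ and $0<\rho\le r_0$,
\[
\mathcal N(z,\rho)\le\epsilon\,\mathcal N(z,\kappa_1\rho)+C\rho^{-N}\|F\|_{2,\Omega}.
\]
\end{lemma}

\begin{proof}
Let $B=B(\Phi(z),\rho)$ and $B^*=B(\Phi(z),\kappa_1\rho)$, where $\kappa_1\ge2$ is large enough that $\Phi(B(z,\kappa\rho))\subseteq B^*$. Let $f_S$ be the components of $f$ under the uniform distribution on $B^*$, extended by zero outside the projections of $B^*$. Then $f=\sum_{|S|\le d}f_S$ at every point of $B^*$, and $\|f_S\|_{2,\R^S}\le C\rho^{-p/2}\|f\|_{2,B^*}$.

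Call $h$ a mesh if $2\rho/h$ is a positive integer. Divide the $i$th side of $B$ into intervals $I$ of length $h$. For $x_i\in I$, let $\mathsf P_i^hu(x)$ be the integral of $u$ against $\eta_I$ in the $i$th coordinate, and let $\mathsf Q_i^hu=u-\mathsf P_i^hu$. These operators are uniformly bounded on $L^2(B)$, and operators in different coordinates commute. The operator $\mathsf Q_i^h$ annihilates functions not depending on $x_i$. By Jensen's inequality,
\begin{equation}\label{eq:Q}
\|\mathsf Q_i^hu\|_{2,B}\le C\sup_{|s|\le h}\|(\tau_{i,s}-I)u\|_{2,B}.
\end{equation}

\emph{One frequency pattern.} Let $|A|\le d$, and let $h$ and $h_j\le h'$, $j\in A$, be meshes. We claim that for a constant $N_0$,
\begin{equation}\label{eq:pattern}
\Big\|\prod_{j\in A}\mathsf Q_j^{h_j}\prod_{i\notin A}\mathsf P_i^hf\Big\|_{2,B}\le Ch^{-N_0}\Big(\|F\|_{2,\Omega}+(h')^{\gamma}\|f\|_{2,B^*}\Big),
\end{equation}
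and that the last term is absent when $A=\emptyset$.

Fix a cell $\prod_{i\notin A}I_i$ of mesh $h$. Let $\chi(x_A)$ be a smooth cutoff at scale $\rho$ that equals one on the projection $B_A$ of $B$ and is supported in its double. Apply Lemma \ref{lem:weights} to $w=\chi(x_A)\prod_{i\notin A}\eta_{I_i}(x_i)$. Since $h\le2\rho$, the resulting weight has $\|K\|_{C^1}\le Ch^{-N_1}$ for a constant $N_1$.

Write $\mathsf Nu(x_A)=\int uw\,dx_{A^c}$. On the part of $B$ above the cell, $\prod_{i\notin A}\mathsf P_i^hf=\mathsf Nf$. If $S\supseteq A$, then $u(x_A)f_S(x_S)$ has order $d$ for every bounded $u$. So \eqref{eq:weights} gives $\mathsf Nf_S=\mathsf M_A(K\cdot f_S\circ\varphi_S)$ almost everywhere. Consequently
\[
\mathsf Nf=\mathsf M_A(KF)+\sum_{S\not\supseteq A}\big(\mathsf Nf_S-\mathsf M_A(K\cdot f_S\circ\varphi_S)\big).
\]
The first term has norm at most $C\|K\|_\infty\|F\|_{2,\Omega}$. For each $S$ in the sum, choose $j\in A\setminus S$. On $B_A$, the function $\mathsf Nf_S$ does not depend on $x_j$, so $\mathsf Q_j^{h_j}$ annihilates it. By \eqref{eq:Q}, applied on $B_A$, and Lemma \ref{lem:smooth},
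\[
\big\|\mathsf Q_j^{h_j}\mathsf M_A(K\cdot f_S\circ\varphi_S)\big\|_{2,B_A}\le C(h')^{\gamma}\|K\|_{C^1}\|f_S\|_{2,\R^S}.
\]
These bounds are uniform over the cells, whose total volume is at most one. This proves \eqref{eq:pattern}.

\emph{Decomposition of $f$.} For every $A$ and $h$, the identity operator equals
\[
\prod_{i\notin A}\mathsf P_i^h+\sum_{j\notin A}\Big(\prod_{i\notin A,\,i<j}\mathsf P_i^h\Big)\mathsf Q_j^h .
\]
Take meshes $h_0\le\dots\le h_d$. Expand $f$ by this identity with $A=\emptyset$ and $h=h_0$. In the term containing $\mathsf Q_{j_1}^{h_0}$, expand $f$ again with $A=\{j_1\}$ and $h=h_1$, and continue in this way. A product of $d+1$ operators $\mathsf Q$ in distinct coordinates annihilates $f$, so the process stops. Each new factor $\mathsf P_i$ commutes with the earlier factors $\mathsf Q$. Hence $f$ is a sum of boundedly many terms, each of which is a uniformly bounded operator applied to
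\[
\mathsf Q_{j_1}^{h_0}\cdots\mathsf Q_{j_a}^{h_{a-1}}\prod_{i\notin\{j_1,\dots,j_a\}}\mathsf P_i^{h_a}f\qquad\text{for some }0\le a\le d .
\]
By \eqref{eq:pattern},
\[
\|f\|_{2,B}\le Ch_0^{-N_0}\|F\|_{2,\Omega}+C\sum_{a=1}^dh_a^{-N_0}h_{a-1}^\gamma\|f\|_{2,B^*}.
\]
Put $h_d=2\rho$. For $a=d,\dots,1$, let $h_{a-1}$ be the largest mesh not exceeding $h_a$ such that $Ch_a^{-N_0}h_{a-1}^\gamma\le\epsilon/d$. Then $h_0$ is at least a fixed power of $\rho$ times a constant depending on $\epsilon$. The lemma follows.
\end{proof}

\subsection{From small cubes to a large cube}

\begin{lemma}\label{lem:glue}
Let $y\in\R^p$, $E\subseteq\R^p$, $r>0$ and $0<R_0\le\dots\le R_{d+1}$. Suppose that for $0\le a\le d$ and $|S|=d$, every point of $B(y_S,R_a)$ equals $e_S$ for some $e\in E\cap B(y,R_{a+1})$. Then
\[
\|f\|_{2,B(y,R_0)}\le C\sup_{e\in E}\|f\|_{2,B(e,r)}\qquad\text{for all }f\in\F^d,
\]
where $C$ depends only on $p$, $d$ and $R_{d+1}/r$.
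\end{lemma}

\begin{proof}
Consider the cells $c_l=y+\frac r2(l+[0,1)^p)$ for $l\in\mathbb Z^p$. Let $\mathcal I_a$ be the set of $l$ such that $c_l$ meets $B(y,R_a)$. These sets are nested discrete boxes. Let $|S|=a\le d$ and $l\in\mathcal I_a$. The hypothesis, applied to a superset of $S$, gives $l'\in\mathcal I_{a+1}$ such that $l'_S=l_S$ and $c_{l'}$ contains a point $e\in E$. The cells indexed by $l'+\{0,1\}^p$ lie in $B(e,r)$. Let $\mathcal J$ be the union of these index sets over all $a$, $S$ and $l$.

Let $g$ be a function of order $d$ on $\mathbb Z^p$ that vanishes on $\mathcal J$, and let $\nabla_S$ be the mixed forward difference in the coordinates of $S$. We show by downward induction that $\nabla_Sg=0$ on $\mathcal I_a$ when $|S|=a$. This holds for $a=d+1$ because $g$ has order $d$. If it holds for $a+1$, then on $\mathcal I_{a+1}$ the function $\nabla_Sg$ depends only on the coordinates in $S$. Thus $\nabla_Sg(l)=\nabla_Sg(l')=0$ for $l\in\mathcal I_a$. In particular, $g=0$ on $\mathcal I_0$.

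By finite-dimensional linear algebra, $\sum_{\mathcal I_0}g^2\le C\sum_{\mathcal J}g^2$ for every $g$ of order $d$. Given $R_{d+1}/r$, there are finitely many possible pairs $(\mathcal I_0,\mathcal J)$, so $C$ is uniform. Now draw one uniform point $\omega_{i,s}$ in the $s$th grid interval of each coordinate $i$, all independently. Apply the inequality to $g(l)=f(\omega_{1,l_1},\dots,\omega_{p,l_p})$ and take expectations. This gives $\sum_{l\in\mathcal I_0}\int_{c_l}f^2\le C\sum_{l\in\mathcal J}\int_{c_l}f^2$, which implies the lemma.
\end{proof}

\subsection{Completion of the proof}\label{app:absorb}

The charts of Section \ref{app:notation} give a constant $\lambda\ge1$ with the following property. For $z$ near $z_0$, small $R$ and $|S|=d$, every point of $B(\varphi_S(z),R)$ equals $\varphi_S(z')$ for some $z'$ with $|z'-z|<\lambda R$ and $|\Phi(z')-\Phi(z)|<\lambda R$. Put $\kappa_2=\lambda^{d+1}\kappa_1$. Apply Lemma \ref{lem:glue} with $y=\Phi(z)$, $R_a=\lambda^a\kappa_1\rho$, $r=\rho/2$ and $E=\Phi(B(z,\kappa_2\rho))$. This gives
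\[
\mathcal N(z,\kappa_1\rho)\le C_1\sup_{|z'-z|<\kappa_2\rho}\mathcal N(z',\rho/2),
\]
with $C_1$ independent of $z$ and $\rho$. Take $\epsilon=1/(4C_1)$ in Lemma \ref{lem:scale}. Then
\begin{equation}\label{eq:rec}
\mathcal N(z,\rho)\le\tfrac14\sup_{|z'-z|<\kappa_2\rho}\mathcal N(z',\rho/2)+C\rho^{-N}\|F\|_{2,\Omega}.
\end{equation}

Choose $\delta\in(0,1/\kappa_2)$ with $(1-\kappa_2\delta)^N\ge1/2$. Define
\[
\rho(z)=\delta(r_0-|z-z_0|),\qquad \mathcal S=\sup_{z\in B(z_0,r_0)}\rho(z)^N\mathcal N(z,\rho(z)).
\]
Since $f$ is locally bounded, $\mathcal S$ is finite. If $|z'-z|<\kappa_2\rho(z)$, then $\rho(z')\ge(1-\kappa_2\delta)\rho(z)$. Hence $z'\in B(z_0,r_0)$, $\rho(z)/2\le\rho(z')$ and $\rho(z)^N\le2\rho(z')^N$. So \eqref{eq:rec} gives $\mathcal S\le\mathcal S/2+C\|F\|_{2,\Omega}$. Taking $z=z_0$ in the definition of $\mathcal S$ proves \eqref{eq:local} with $r=\delta r_0$. \qed

\section{Proof of Theorem \ref{thm:analytic}}

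Theorem \ref{thm:local} shows that (ii) implies (iii). Suppose that (iii) holds and that an analytic $f$ of order $d$ vanishes on $\Phi(U)$. Pick a stable point $z_0\in U$, and cut off the terms of $f$ outside a small box around $\Phi(z_0)$. By \eqref{eq:local}, applied on a small neighborhood of $z_0$, the function $f$ vanishes on a cube. Hence it vanishes identically, and (i) holds.

It remains to derive (ii) from (i). Below, meromorphic means a quotient of real analytic functions on $M$. A nonzero meromorphic function is finite and nonzero outside a closed null set.

\medskip\noindent{\bf Verification of (R.1).} Let $|A|\le d$, and suppose that the derivative of $\varphi_A$ has rank less than $|A|$ everywhere. Near a point of maximal rank, one coordinate of $\varphi_A$ is then an analytic function of the others. This is concurvity. So for each $A$ some maximal minor is not identically zero, and we use it to choose $t_A$. The coordinate vector fields $\partial/\partial t$ and $\partial/\partial x_j$ of the chart $(\varphi_A,t_A)$ have meromorphic coefficients.

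\medskip\noindent{\bf Verification of (R.3).} The vector fields that annihilate $\varphi_A$ are the combinations, with smooth coefficients, of the fields $\partial/\partial t$ of its chart. So the values of the Lie algebra in (R.3) are spanned by iterated brackets of these fields for $A$ and for $S$. Condition (R.3) holds wherever one of the meromorphic determinants $\det(Y_l\varphi_i)_{l,\,i\in A\setminus S}$ formed from such brackets is nonzero.

Suppose that all these determinants vanish identically. Near a point of maximal rank, the brackets span an analytic involutive distribution. It contains the kernel of the derivative of $\varphi_A$, and its image under that derivative has dimension less than $|A\setminus S|$. Its codimension therefore exceeds $|A\cap S|$. By the Frobenius theorem, it has a local analytic first integral $u$ that is not a function of $\varphi_{A\cap S}$. Locally $u=g\circ\varphi_A=\tilde g\circ\varphi_S$, and $g$ depends on some $x_j$ with $j\in A\setminus S$. Then $g(x_A)-\tilde g(x_S)$ gives concurvity, a contradiction.

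\medskip\noindent{\bf Verification of (R.2).} We use the linear case of Ritt's theorem of zeros for partial differential equations, a consequence of Riquier's existence theorem (\cite[Chapters VIII and IX]{ritt}). It states the following. Consider a finite homogeneous linear system with meromorphic coefficients. If a linear differential expression with meromorphic coefficients vanishes on every local analytic solution, then it is a linear combination, with meromorphic coefficients, of the equations and their derivatives. (Indeed, its remainder modulo a passive form of the system involves only parametric derivatives, and finitely many of these can be prescribed freely at a generic point.)

Take unknown functions $u_S$, $|S|=d$. The system consists of $\sum_Su_S=0$ and of the equations $\partial u_S/\partial t=0$, each written in the chart of $S$. Consider the expression
\[
\ell_j(u)=\sum_{S\ni j}\partial u_S/\partial x_j,
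\]
again with each term in its own chart. A local analytic solution has the form $u_S=g_S\circ\varphi_S$, where $f=\sum_Sg_S$ satisfies $f\circ\Phi=0$. By (i) we have $f=0$, and so $\ell_j(u)=(\partial_jf)\circ\Phi=0$.

By the quoted theorem, $\ell_j(u)$ equals $L_j(\sum_Su_S)$ plus a combination of derivatives of the $\partial u_S/\partial t$, where $L_j$ has meromorphic coefficients. Substitute $u_S=g_S\circ\varphi_S$ for arbitrary smooth $g_S$. This gives (R.2) away from the zeros of finitely many denominators. \qed

\section{Proof of Theorem \ref{thm:threshold}}

\noindent{\bf Proof of (a).} Let $\mathcal P$ be the space of polynomials in $m$ variables with degree at most $k$ and no constant term. Let $\mathcal Q$ be the corresponding space of polynomials of order $d$ in $p$ variables. Since $m>d$, we can fix $k$ such that
\[
\dim\mathcal Q\le\binom pd(k+1)^d<\binom{k+m}m-1=\dim\mathcal P .
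\]
For $\psi\in\mathcal P^p$, let $\mathsf A_\psi:\mathcal Q\to\mathcal P$ send $q$ to $q\circ\psi$, truncated at degree $k$. The entries of its matrix are polynomials in $\psi$.

Suppose that $\mathsf A_\psi q=0$ and $\partial_jq(0)\ne0$. The part of $q\circ\psi$ of degree $r$ is $\partial_jq(0)$ times the part of $\psi_j$ of degree $r$, plus terms involving only $q$, the $\psi_i$ with $i\neq j$, and lower parts of $\psi_j$. Solving degree by degree expresses $\psi_j$ as a smooth function of $q$ and the other $\psi_i$. All such $\psi$ therefore lie in a smooth image of an open set of dimension $\dim\mathcal Q+(p-1)\dim\mathcal P<p\dim\mathcal P$. They form a null set.

Hence, for almost every $\psi$, each functional $q\mapsto\partial_jq(0)$ vanishes on $\ker\mathsf A_\psi$, and so belongs to the row space of $\mathsf A_\psi$. Let $\Delta_1(\psi)$ be a minor of $\mathsf A_\psi$ of the largest size among those that are not identically zero. Where $\Delta_1\ne0$, the rows used in this minor span the row space. Cramer's rule gives polynomials $c_{j,\beta}$ such that
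\begin{equation}\label{eq:cramer}
\partial_jq(0)=\sum_{1\le|\beta|\le k}\frac{c_{j,\beta}(\psi)}{\Delta_1(\psi)}\,\partial^\beta(q\circ\psi)(0)\qquad\text{for all }q\in\mathcal Q .
\end{equation}
This holds for almost every $\psi$, and by continuity whenever $\Delta_1(\psi)\ne0$. Apply \eqref{eq:cramer} to the Taylor polynomials of $\Phi$ at $z$ and of $f$ at $\Phi(z)$, without their constant terms. We obtain (R.2) wherever $\Delta_1\ne0$.

Now choose a polynomial map $\Phi^*$ on $\R^m$ with $\Delta_1\ne0$ at the origin. It satisfies (R.2) on a dense open set. If an analytic $f$ of order $d$ vanishes on a patch of $\Phi^*$, repeated use of (R.2) shows that all derivatives of $f$ vanish at some point. So $\Phi^*$ has no concurvity, and by Theorem \ref{thm:analytic} it has a regular point.

As in the proof of that theorem, (R.1) and (R.3) at this point follow from the nonvanishing of finitely many determinants. These are rational functions of finitely many derivatives of the map, all of order at least one, and their denominators are products of the minors in (R.1). They are not identically zero, since they are nonzero for $\Phi^*$. Let $\Delta$ be the product of their numerators and $\Delta_1$, and increase $k$ if necessary.

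\medskip\noindent{\bf Proof of (b).} Fix $S$ with $|S|=d$. The points near which the derivative of $\varphi_S$ has constant rank form an open dense set. Let $U$ be a small neighborhood of such a point. If the rank is less than $d$, then $\varphi_S(U)$ is a null set, and $f=\mathbb I(x_S\notin\varphi_S(U))$ violates \eqref{eq:local}. Otherwise $m=d$, and for $j\notin S$ we can write $\varphi_j=g\circ\varphi_S$ on $U$ with $g$ bounded. Then $f=x_j-g(x_S)$ violates \eqref{eq:local}. Since $M_{\rm reg}$ is open and consists of stable points, it is empty. \qed

\section{Proofs of Theorems \ref{thm:global} and \ref{thm:gauss}}

\subsection{Proof of Theorem \ref{thm:global}}

Each $\varphi_S$ with $|S|=d$ is an open map on $M_{\rm reg}$. By \eqref{eq:overlap}, every bounded subset of $\R^S$ is therefore covered by the image of a compact subset of $M_{\rm reg}$. Starting from $R_0=2R$, we can choose $R_1,\dots,R_{d+1}$ successively, together with a compact set $H\subset M_{\rm reg}$, so that Lemma \ref{lem:glue} applies with $y=0$ and $E=\Phi(H)$.

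By Theorem \ref{thm:local}, compactness of $H$ and the lower bound on the density of $Z$, there are $r,C>0$ such that $\|f\|^2_{2,B(e,r)}\le C\,\E f(\Phi(Z))^2$ for all $e\in E$. Hence
\[
\|f\|^2_{2,B(0,2R)}\le C_R\,\E f(\Phi(Z))^2 .
\]
The space $\F^d$ is invariant under translations. For $|w|\le R$, apply this bound to $f(\cdot+w)$ to get $\|f\|^2_{2,B(0,R)}\le C_R\,\E f(\Phi(Z)+w)^2$. Integrating over the distribution of $W$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:gauss}}

At each fixed point, $\Delta\ne0$ almost surely. By Fubini's theorem and Theorem \ref{thm:threshold}, almost surely almost every point is regular.

Fix $S$ with $|S|=d$, a splitting $z=(u,r)\in\R^d\times\R^{m-d}$ of the latent coordinates, and distinct rational vectors $r_0,\dots,r_d$. We claim that almost surely there is no $\mathbf u=(u_0,\dots,u_d)$ such that
\begin{equation}\label{eq:bad}
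\varphi_S(u_0,r_0)=\dots=\varphi_S(u_d,r_d)\quad\text{and}\quad\Delta=0\text{ at each }(u_l,r_l).
\end{equation}
The argument is that of Bulinskaya's lemma (\cite{azais}). Let $\Xi(\mathbf u)$ be the vector of all derivatives of $\Phi$ of orders $0,\dots,k$ at these $d+1$ points. It is smooth in $\mathbf u$, and its density is bounded locally uniformly in $\mathbf u$. Condition \eqref{eq:bad} places $\Xi(\mathbf u)$ in the product of a linear subspace of codimension $d^2$ and $d+1$ proper algebraic sets. This product is a countable union of compact pieces of submanifolds of codimension at least $d^2+d+1$.

Fix one piece, a compact cube of values of $\mathbf u$, and a bound on the gradient of $\Xi$ over this cube. The cube has a $\delta$-net with $O(\delta^{-d(d+1)})$ points. If $\Xi$ obeys the gradient bound and hits the piece, then at some net point $\Xi$ is within $O(\delta)$ of the piece. This has probability $O(\delta^{-d(d+1)}\delta^{d^2+d+1})=O(\delta)$. Letting $\delta\to0$ and taking countable unions proves the claim, simultaneously for all choices of $S$, the splitting and the $r_l$.

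It remains to show that each $y\in\R^S$ has preimages $(u_l,r_l)$ with $d+1$ distinct rational $r_l$, since one of them must then be regular. Under (a), this follows from the implicit function theorem. Under (b), choose the splitting so that the rows of $\Lambda$ in $S$ act invertibly on $u$. For each $r$, the map $\varphi_S(\cdot,r)$ is an invertible linear map plus a continuous term of size $o(|u|)$. It is onto by Brouwer's fixed point theorem. \qed

\section{Proofs of Theorems \ref{thm:bart} and \ref{thm:minimax}}

\subsection{Proof of (\ref{eq:equiv})}\label{app:equiv}

Choose $R\ge2$ with $\PP\{|W|\le R\}>0$. Let $\nu=\prod_j\nu_j$ be the image of Lebesgue measure on $[-R,R]^p$ under clipping. Each $\nu_j$ is Lebesgue measure on $(0,1)$ plus atoms at $0$ and $1$. Clipping preserves the order of a function, so Theorem \ref{thm:global} gives $\|f\|_{2,\nu}\lesssim\|f\|_{2,\PX}$ on $\F^d$.

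Applying this to indicators shows that $\nu_j\lesssim\PP_j$. The bounded densities in (K.1) give $\PP_S\lesssim\prod_{j\in S}\nu_j$ for $|S|\le d$. Hence $\PP_j\asymp\nu_j$, which proves the first inequality in \eqref{eq:equiv}. For the second,
\[
\|f\|_{2,\PX}\le\sum_{|S|\le d}\|H_S^{\PX}f\|_{2,\PX}\lesssim\sum_{|S|\le d}\|H_S^{\PX}f\|_{2,\Pind}\lesssim\|f\|_{2,\Pind}. \qquad\qed
\]

\subsection{Proof of Theorem \ref{thm:bart}}

The outline is that of \cite{park}. We give the argument because theirs uses the joint density.

\medskip\noindent{\bf (STEP 1). Prior mass.} Let $r=\lceil(n/\log n)^{1/(2\alpha+d_0)}\rceil$. In each coordinate, group the observed values into $r$ bins of length $1/r$, and put an admissible split between consecutive occupied bins. Let $\chi_j$ map each resulting interval to an observed value in it. Put $g(x)=f_0(\chi_1(x_1),\dots,\chi_p(x_p))$. Then $\|g\|_\infty\le\|f_0\|_\infty$, and $|g-f_0|\lesssim r^{-\alpha}\le\epsilon_n$ on the product of the sets of observed values.

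The step function $g$ has order $d_0$. It is therefore a linear combination of $O(r^{d_0})$ products $\prod_{j\in S}\mathbb I(x_j\le s_j)$ with $|S|\le d_0$. The coefficients are mixed differences of $g$, so they are bounded by $2^d\xi$. Each indicator equals $u_j$ plus $1-u_j$ times the corresponding factor in \eqref{eq:tree}. Expanding the products gives $g=c+f^*$, where $f^*$ is a sum of $t_n=O(r^{d_0})$ identifiable trees with heights bounded by $2^d\xi$.

The constant is $c=H_\emptyset^{\mu_n}g=H_\emptyset^{\mu_n}f_0+O(\epsilon_n)$. Here $H_\emptyset^{\mu_n}f_0$ is a bounded V-statistic that estimates $H_\emptyset^{\PX}f_0=0$, so it is $O_P(n^{-1/2})$. With probability tending to one, we thus have $\|f^*-f_0\|_{2,n}\lesssim\epsilon_n$ and $\|f^*\|_\infty\le\|f_0\|_\infty+O(\epsilon_n)$.

A tree of unit height is bounded by $n^d$. Changing each height by at most $n^{-d-2}$ therefore changes $f^*$ by at most $1/n$. The prior probability of $T=t_n$, the given tree structures and such heights is at least $e^{-Ct_n\log n}$. Since $t_n\log n\lesssim n\epsilon_n^2$,
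\begin{equation}\label{eq:mass}
\pi\{\|f-f_0\|_{2,n}\le C\epsilon_n,\ \|f\|_\infty\le\xi\}\ge e^{-c_1n\epsilon_n^2}.
\end{equation}

\noindent{\bf (STEP 2). Concentration in the empirical norm.} Let $k_n=\lceil c_2n\epsilon_n^2/\log n\rceil$. Let $\mathcal G_n$ consist of the functions bounded by $2^d\xi$ that are linear combinations of at most $k_n$ products $\prod_{j\in S}\mathbb I(x_j\le s_j)$, with $|S|\le d$ and arbitrary $s_j$. This class does not depend on the data. If $2^dT\le k_n$ and $\|f\|_\infty\le\xi$, then it contains $f$ and all $f_S$.

On any $2n$ points, $\mathcal G_n$ lies in a union of $n^{O(k_n)}$ linear spaces of dimension at most $k_n$. Its log covering number in the maximum norm on these points, at any radius at least $1/n$, is thus $O(k_n\log n)=O(n\epsilon_n^2)$. By \eqref{eq:mass} and the prior on $T$, we also have $\pi_\xi\{2^dT>k_n\}\le e^{-c_3n\epsilon_n^2}$, where $c_3$ can be made arbitrarily large through $c_2$.

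By (K.3), the average Kullback--Leibler divergence, the average variance of the log likelihood ratio and the average squared Hellinger distance are all comparable to $\|f-f_0\|_{2,n}^2$. We have therefore verified the prior mass, entropy and remaining mass conditions of Theorem 4 and Lemma 1 of \cite{ghosal}, conditionally on the covariates and with a constant multiple of $\epsilon_n$ as the rate. These results give, for every $B_n\to\infty$,
\begin{equation}\label{eq:emp}
\pi_\xi\{2^dT\le k_n,\ \|f-f_0\|_{2,n}\le B_n\epsilon_n\mid\text{data}\}\to1\quad\text{in probability.}
\end{equation}

\noindent{\bf (STEP 3). Empirical and population quantities.} We use the following inequality of Haussler \cite{haussler}. For a class of functions $g$ with values in $[0,b]$ and for $v>0$,
\[
\PP\Big\{\sup_g\frac{|\mu_ng-\PX g|}{v+\mu_ng+\PX g}>\frac12\Big\}\le4N(cv)e^{-cnv/b}.
\]
Here $c>0$ is an absolute constant, and $N(\cdot)$ is the largest empirical $L^1$ covering number on $2n$ points. Apply it to the functions $(g-g_0)^2$, where $g\in\mathcal G_n$ and $g_0$ is $f_0$ or one of its components. Take $v$ to be a large multiple of $\epsilon_n^2$. With probability tending to one,
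\begin{equation}\label{eq:ratio}
\|g-g_0\|_{2,n}+\epsilon_n\asymp\|g-g_0\|_{2,\PX}+\epsilon_n\qquad\text{uniformly over }g\in\mathcal G_n .
\end{equation}

In each coordinate, a member of $\mathcal G_n$ is a step function with at most $k_n+1$ pieces. This remains true after other coordinates are integrated out. Unions of $k_n+1$ intervals have VC dimension $2k_n+2$. So replacing $E_j^{\mu_n}$ by $E_j^{\PX}$ changes the integral of any such function by $O_P(\sqrt{k_n/n})=o_P(\epsilon_n)$, uniformly. Replacing the operators one at a time gives
\begin{equation}\label{eq:center}
\sup_{g\in\mathcal G_n}\|H_S^{\mu_n}g-H_S^{\PX}g\|_\infty=o_P(\epsilon_n).
\end{equation}

\noindent{\bf (STEP 4). Components.} By (K.4), $f-f_0$ has order $d$. Consider $f$ in the set of \eqref{eq:emp}. We use \eqref{eq:center}, the projection property of $H_S^{\PX}$, \eqref{eq:equiv} and \eqref{eq:ratio}, in this order. With probability tending to one,
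\[
\|f_S-f_{0,S}\|_{2,\Pind}\le\|f-f_0\|_{2,\Pind}+\epsilon_n\lesssim\|f-f_0\|_{2,\PX}+\epsilon_n\lesssim B_n\epsilon_n .
\]
Applying \eqref{eq:equiv} and \eqref{eq:ratio} to $f_S-f_{0,S}$ gives the same bound in $\|\cdot\|_{2,n}$. Since $B_n\to\infty$ is arbitrary, the theorem follows. \qed

\subsection{Proof of Theorem \ref{thm:minimax}}

\noindent{\bf Proof of (a).} The class has a $\delta$-net in the supremum norm with log cardinality $O(\delta^{-d_0/\alpha})$. Let $\hat f$ be the least squares estimator over this net, computed from half of the sample. The usual bound for finite classes of bounded functions holds for any design and gives
\[
\E\|\hat f-f_0\|_{2,\PX}^2\lesssim\delta^2+\delta^{-d_0/\alpha}/n .
\]
Take $\delta=n^{-\alpha/(2\alpha+d_0)}$. Let $\mu'$ be the empirical distribution of the other half, and put $\hat f_S=H_S^{\mu'}\hat f$. Given $\hat f$, each value $\hat f_S(x)$ is a bounded V-statistic that estimates $H_S^{\PX}\hat f(x)$ with mean squared error $O(1/n)$. The upper bound now follows from \eqref{eq:equiv}.

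For the lower bound, divide $(0,1)$ into $r\asymp n^{1/(2\alpha+d_0)}$ equal intervals. By Section \ref{app:equiv}, $\PP_j$ is comparable to Lebesgue measure on $(0,1)$. In the $l$th interval, combine two disjoint smooth bumps of width of order $1/r$, with coefficients of order one, into a function $b_{j,l}$ with $\PP_j$-mean zero. For a small constant $c>0$, the functions
\[
c\,r^{-\alpha}\sum_{l\in[r]^S}\pm\prod_{j\in S}b_{j,l_j}(x_j)
\]
belong to the class, and their summands have disjoint supports. Flipping one sign changes the function by an amount whose squared $L^2(\Pind)$ norm is of order $r^{-2\alpha-d_0}\asymp1/n$. By \eqref{eq:equiv}, the Kullback--Leibler divergence between the two samples is bounded. Assouad's lemma (\cite{tsybakov}) gives a lower bound of order $r^{-2\alpha}$.

\medskip\noindent{\bf Proof of (b).} Choose distinct sets $S,S'$ of size $m$. If $\|\nabla G\|_\infty$ is small, both $\varphi_S$ and $\varphi_{S'}$ are diffeomorphisms of $\R^m$. Let $b\ne0$ be smooth with compact support in $\Phi^{-1}((0,1)^p)$, and define
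\[
q(x)=b(\varphi_S^{-1}(x_S))-b(\varphi_{S'}^{-1}(x_{S'})).
\]
We can choose $b$ so that $q$ has zero intercept, since this is a single linear condition. Each term is supported in the open unit cube of its variables, so clipping does not change it. Hence $q(X)=0$, and the regression functions $0$ and $q$ give the same distribution of the data.

On the other hand, the mixed derivative $\prod_{j\in S}\partial_j$ of $H_S^{\PX}q$ equals that of $b\circ\varphi_S^{-1}$. The latter function is nonzero and has compact support, so this derivative is not identically zero. Each $\PP_j$ has support $[0,1]$, and therefore $\|H_S^{\PX}q\|_{2,\Pind}>0$. \qed

\end{document}
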